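\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp comparison of isoperimetric and Lipschitz constants of radial log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Takatsu bounded the isoperimetric profile of a radial probability measure on $\R^n$ from below by the Gaussian profile divided by $L$, the Lipschitz constant of the radial transport map from the Gaussian measure. We prove that, for radial log-concave measures, $L$ is at most $\sqrt e$ times the optimal constant. For the same measures and $n\ge2$, arbitrary Lipschitz maps from Gaussian spaces of any dimension improve on $L$ by a factor of at most $\sqrt{2+1/(n-1)}$. Both factors are sharp as $n\to\infty$. If the radial density is only non-increasing, $L$ can be arbitrarily far from optimal. For large $n$, however, a map with one more Gaussian coordinate restores the factor $\sqrt e$.

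\smallskip
\noindent{\bf Keywords:} Isoperimetric profile, Poincar\'e limit, Lipschitz transport, waist inequality.
\end{abstract}

\section{Introduction}
For a Borel probability measure $\mu$ on $\R^n$ and a Borel set $A$, put
$\mu^+[A]:=\varliminf_{\varepsilon\downarrow0}(\mu[A^\varepsilon]-\mu[A])/\varepsilon$, where $A^\varepsilon$ is the open $\varepsilon$-neighborhood of $A$. The {\it isoperimetric profile} $I[\mu](a)$ is the infimum of $\mu^+[A]$ subject to $\mu[A]=a$. By Borell~\cite{Bo} and Sudakov--Tsirel'son~\cite{ST}, the standard Gaussian measure $\gamma_n$ has the profile
\[
J:=\Phi'\circ\Phi^{-1},\qquad \Phi(x):=\gamma_1[(-\infty,x]],
\]
in every dimension. Their proofs use the uniform probability measure $v_N$ on the sphere $S_N\subset\R^N$ of radius $\sqrt N$. If $P_{n,N}:S_N\to\R^n$ retains the first $n$ coordinates, then $(P_{n,N})_\sharp v_N\to\gamma_n$ weakly as $N\to\infty$. This is the {\it Poincar\'e limit}.

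Throughout this note, $n\ge2$ and $\mu$ is a radial probability measure with Lebesgue density $f(|x|)$, where {\it $f$ is non-increasing} on $(0,\infty)$. The measure is {\it log-concave} if, in addition, $-\log f$ is convex. Let $B_r$ be the ball of radius $r$ centered at the origin, and define $s$ and $\rho$ on $(0,\infty)$ by
\[
\mu[B_{s(t)}]=\gamma_n[B_t],\qquad \rho(t):=s(t)/t.
\]
The radial map $x\mapsto\rho(|x|)x$ is the Brenier map from $\gamma_n$ to $\mu$. Let $L(\mu)\in(0,\infty]$ be its Lipschitz constant. Takatsu~\cite{Ta} generalized the Poincar\'e limit by composing $P_{n,N}$ with this map. Under regularity assumptions on $f$, which do not include monotonicity, she deduced
\begin{equation}\label{tak}
I[\mu]\ge J/L(\mu).
\end{equation}

We ask how far the constant in~\eqref{tak} can be lowered, and how much of the gain can be obtained by choosing better maps. Accordingly, we introduce two constants with values in $(0,\infty]$.
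\begin{itemize}
\item $K(\mu)$ is the least $K$ such that $I[\mu]\ge J/K$.
\item $\Lambda(\mu)$ is the infimum of those $\lambda$ for which there exist $N_j\to\infty$ and maps $T_j:S_{N_j}\to\R^n$, $\lambda$-Lipschitz for the spherical distance, such that $(T_j)_\sharp v_{N_j}\to\mu$ weakly.
\end{itemize}
No symmetry is required of $T_j$. If a $\lambda$-Lipschitz map $T$ pushes $\gamma_k$ forward to $\mu$ for some $k$, then the maps $T\circ P_{k,N}$ show that $\Lambda(\mu)\le\lambda$. In particular $\Lambda(\mu)\le L(\mu)$, and a lower bound for $\Lambda(\mu)$ applies to Gaussian spaces of all dimensions.

\begin{theorem}\label{lower}
If $f$ is non-increasing, then
\[
\Lambda(\mu)\ge\max\Big\{K(\mu),\ \sup_{t>0}\rho(t)\Big\}.
\]
If moreover $u\mapsto-\log f(\sqrt u)$ is convex, then
$\Lambda(\mu)=L(\mu)=(2\pi)^{-1/2}f(0+)^{-1/n}$.
\end{theorem}

Thus no map does better than the radial one when $\mu$ is uniform on a ball, or when $f$ is proportional to $\exp(-r^\alpha)$ or $[1-r^\alpha]_+^\beta$ with $\alpha\ge2$ and $\beta>0$. Our main result answers both questions for log-concave measures.

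\begin{theorem}\label{main}
Every radial log-concave probability measure $\mu$ on $\R^n$, $n\ge2$, satisfies
\begin{equation}\label{two}
L(\mu)\le\sqrt e\,K(\mu),\qquad
L(\mu)\le\sqrt{2+\frac1{n-1}}\ \Lambda(\mu).
\end{equation}
Both factors are sharp as $n\to\infty$:
\begin{enumerate}
\item[\rm(i)] for the uniform measure on the unit ball, $L/K=\Lambda/K\to\sqrt e$;
\item[\rm(ii)] for $f(r)$ proportional to $e^{-\sqrt{n-1}\,r}\,\mathbf 1_{\{r<\sqrt{n-1}\}}$, we have $L/\Lambda\to\sqrt2$.
\end{enumerate}
\end{theorem}

For the ball, then, \eqref{tak} can asymptotically be improved by the full factor $\sqrt e$, but no part of this improvement comes from a Lipschitz Poincar\'e limit. Without log-concavity, $L/\Lambda$ and $L/K$ are unbounded in each dimension (Example~\ref{spike}). A different map recovers the same factor.

\begin{theorem}\label{mono}
There is a universal $n_0$ with the following property. If $n\ge n_0$, $f$ is non-increasing and $K(\mu)<\infty$, then $\mu$ is the push-forward of $\gamma_{n+1}$ by a $\sqrt e\,K(\mu)$-Lipschitz map.
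\end{theorem}

By Theorem~\ref{main}(i), no smaller universal factor works here, however many Gaussian coordinates are allowed. We do not determine the best factors for a fixed $n$.

Functional and isoperimetric inequalities for radial measures have been studied by Bobkov~\cite{Bob}, Huet~\cite{Hu} and Cattiaux--Guillin--Wu~\cite{CGW}, who tensorize the radial and angular parts. Closest to~\eqref{tak} is Huet's Gaussian lower bound, with an unspecified universal constant, for a class of radial log-concave measures. Lipschitz bounds for Brenier maps go back to Caffarelli~\cite{Ca}, who assumes uniform convexity of the potential. A recent bound in terms of the diameter of a log-concave target is due to Gwozdz~\cite{Gw}. Milman--Sodin~\cite{MS} estimate radial maps onto convex bodies. For radial log-concave targets, Courtade--Fathi--Pananjady~\cite{CFP} control the growth of the differential of the Brenier map by the Cheeger constant. In the other direction, obstructions to Lipschitz maps from a Gaussian space of the same dimension are given in~\cite{Mi,Ar,DM}. To our knowledge, the comparisons~\eqref{two} and their sharpness are new.

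Two ideas are borrowed. The bound $\Lambda\ge\sup\rho$ is a short consequence of Gromov's waist inequality~\cite{Gr,Me}; such inequalities have been transferred by Lipschitz maps before, for instance by Klartag~\cite{Kl}. The maximum principle in Section~3 follows Caffarelli's argument, whose radial form appears in Kim--Milman~\cite[Section~5.1]{KM}. We use the convexity coming from the factor $r^{n-1}$ in place of uniform convexity, and combine the result with an entropy bound.

Section~2 contains the proof of Theorem~\ref{lower}, and Section~3 that of~\eqref{two}. In Section~4 we construct maps on $\R^{n+1}$, give the examples and prove Theorem~\ref{mono}.

\section{Lower bound for generalized Poincar\'e limits}
We set $m:=n-1$ and $R_f:=\sup\{r\mid f(r)>0\}$. Let $V_n$ be the volume of the unit ball and $A_n:=nV_n$. The distribution functions $F(r):=\mu[B_r]$ and $G(t):=\gamma_n[B_t]$ have the densities
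\[
p(r):=A_nr^mf(r),\qquad q(t):=A_n(2\pi)^{-n/2}t^me^{-t^2/2}.
\]
If $f$ is continuous on $(0,R_f)$, then $s$ is $C^1$ and $L(\mu)=\sup s'$; see~\cite[Lemma~4.1]{Ta}. In this case $p(s)s'=q$, that is,
\begin{equation}\label{MA}
f(s(t))\,\rho(t)^m s'(t)=(2\pi)^{-n/2}e^{-t^2/2}.
\end{equation}
Suppose also that $f(0):=f(0+)$ is finite, as it is for a log-concave measure. Comparing $F$ and $G$ near $0$ and using~\eqref{MA}, we see that $\rho$ and $s'$ extend continuously to $t=0$, with
\begin{equation}\label{zero}
s'(0)=\rho(0)=(2\pi)^{-1/2}f(0)^{-1/n}.
\end{equation}

L\'evy's isoperimetric inequality says that, among subsets of $S_N$ of given measure, caps have the smallest $\varepsilon$-neighborhoods. We need its analogue in codimension $n$ as well.

\begin{proposition}[Waist inequality~\cite{Gr,Me}]\label{waist}
Let $N>n$ and let $T:S_N\to\R^n$ be continuous. There exists $y\in\R^n$ such that
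\[
v_N\big[(T^{-1}(y))^t\big]\ge v_N\big[(P_{n,N}^{-1}(0))^t\big]\qquad\text{for all }t>0,
\]
where neighborhoods are taken in the spherical distance.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\lambda$ and $T_j$ be as in the definition of $\Lambda(\mu)$, and put $\mu_j:=(T_j)_\sharp v_{N_j}$.

The bound $K(\mu)\le\lambda$ follows from the argument of~\cite{Bo,ST,Ta}. Let $\mu[A]=\Phi(\alpha)$ with $\alpha\in\R$, and let $\beta<\alpha$ and $\delta,\varepsilon>0$. Since $A^\delta$ is open, $\mu_j[A^\delta]>v_{N_j}[\{x_1\le\beta\}]$ for large $j$. L\'evy's inequality gives
\[
\mu_j[A^{\delta+\lambda\varepsilon}]\ge v_{N_j}[\{x_1\le\beta\}^\varepsilon]\longrightarrow\Phi(\beta+\varepsilon).
\]
Passing to the limit on the closure of $A^{\delta+\lambda\varepsilon}$ and letting $\beta\uparrow\alpha$, we get $\mu[A^{2\delta+\lambda\varepsilon}]\ge\Phi(\alpha+\varepsilon)$. With $\delta=\varepsilon^2$ and $\varepsilon\downarrow0$, this yields $\mu^+[A]\ge\Phi'(\alpha)/\lambda$.

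Next fix $t>0$, and let $y_j$ be given by Proposition~\ref{waist} for $T_j$. For large $N$ we have
\[
(P_{n,N}^{-1}(0))^t=\big\{x\in S_N\bigm| |P_{n,N}(x)|<\sqrt N\sin(t/\sqrt N)\big\},
\]
and the measure of this set tends to $G(t)$. Hence $\varliminf_j\mu_j[y_j+B_{\lambda t}]\ge G(t)>0$. By tightness, $\{y_j\}$ is bounded, so it has a limit point $y$. Weak convergence gives $\mu[y+\overline B_{\lambda t+\delta}]\ge G(t)$ for every $\delta>0$. Since $f$ is non-increasing, a centered ball has the largest measure among sets of its volume. Therefore $F(\lambda t)\ge G(t)$, which means $\rho(t)\le\lambda$. This proves the first assertion.

Now assume that $-\log f(\sqrt u)$ is convex, so that~\eqref{MA} and~\eqref{zero} hold. Fix $t>0$ and put
\[
g(r):=(2\pi\rho(t)^2)^{-n/2}\exp\Big(-\frac{r^2}{2\rho(t)^2}\Big).
\]
The densities $f(|x|)$ and $g(|x|)$ give equal mass to $B_{s(t)}$, and also to its complement. Thus $f\ge g$ at some point on each side of $s(t)$. As $\log(f/g)$ is concave in $r^2$, it follows that $f(s(t))\ge g(s(t))$. By~\eqref{MA}, this is $s'(t)\le\rho(t)$. Consequently $\rho'=(s'-\rho)/t\le0$, and
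\[
L(\mu)\le\sup\rho=\rho(0)\le\Lambda(\mu)\le L(\mu).\qedhere
\]
\end{proof}

\section{Comparison for log-concave measures}
Let $X$ and $Z$ be random vectors with laws $\mu$ and $\gamma_n$. We test the isoperimetric inequality only on centered balls and half-spaces.

\begin{lemma}\label{test}
Let $f$ be non-increasing and $K:=K(\mu)<\infty$. Then
\[
Kp(r)\ge J(F(r))\quad(r>0),\qquad \E|X|^{2k}\le K^{2k}\,\E|Z|^{2k}\quad(k\in\N).
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\mu^+[B_r]=p(r+)\le p(r)$. Let $F_1$ be the distribution function of the coordinate $X_1$. On the interval where $0<F_1<1$, the function $\Phi^{-1}\circ F_1$ is continuous and vanishes at $0$. The inequality for half-spaces shows that its lower right derivative is at least $1/K$. Hence $F_1(x)\ge\Phi(x/K)$ for $x\ge0$, and by symmetry $\E X_1^{2k}\le K^{2k}\E Z_1^{2k}$. For a radial random vector, $\E X_1^{2k}$ is a multiple of $\E|X|^{2k}$, with a positive factor depending only on $n$ and $k$. The second inequality follows.
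\end{proof}

Put $z:=\Phi^{-1}\circ G$, so that $z'=q/J(G)$. Let $t_*:=G^{-1}(1/2)$. The median of the gamma distribution with shape $k$ and scale $1$ lies in $(k-1/3,k)$ by~\cite{CR}. Taking $k=n/2$, we have
\begin{equation}\label{median}
m<t_*^2<n.
\end{equation}

\begin{lemma}\label{chi}
We have $q<0.614$. Moreover, $z'(t)\le\sqrt{2+1/m}$ if $G(t)\ge1/2$, and $z'(t)\le\sqrt e$ if $G(t)\ge1/e$.
\end{lemma}

\begin{proof}
With $x:=m/2$, the maximum of $q$ is
\[
q(\sqrt m)=\frac{\sqrt2\,(x/e)^x}{\Gamma(x+1/2)}.
\]
We use $\Gamma(x+1/2)=2^{1-2x}\sqrt\pi\,\Gamma(2x)/\Gamma(x)$ and Stirling's bounds
\[
1\le\frac{\Gamma(x)}{\sqrt{2\pi/x}\,(x/e)^x}\le e^{1/(12x)}
\]
to obtain $q\le\pi^{-1/2}e^{1/(6m)}$. For $m\ge2$ this is less than $0.614$, and for $m=1$ the maximum is $e^{-1/2}<0.614$.

Differentiating $\Phi'(z)z'=q$ gives $(\log z')'=m/t-t+zz'$. At a local maximum point $t>t_*$ of $z'$, we therefore have
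\[
0\ge(\log z')''(t)=-\frac m{t^2}-1+z'(t)^2,
\]
so that $z'(t)\le\sqrt2$ by~\eqref{median}. Since $G\le\Phi$, we have $z(t)\le t$, and hence $\varliminf_{t\to\infty}z'(t)\le1$. These two facts imply
\[
\sup_{t\ge t_*}z'(t)\le\max\{\sqrt2,z'(t_*)\}=\max\{\sqrt2,\sqrt{2\pi}\,q(t_*)\}.
\]
The square of the right-hand side is at most $2e^{1/(3m)}\le2+1/m$. The right-hand side is also at most $0.614\sqrt{2\pi}<\sqrt e$.

Finally, let $1/e\le G(t)\le1/2$. Since $\Phi(0.34)>0.633>1-1/e$, we have $J(G(t))\ge\Phi'(0.34)>0.376$. Thus $z'(t)<0.614/0.376<1.64<\sqrt e$.
\end{proof}

In the rest of this section, $f=e^{-W}$ on $[0,R_f)$, where $W$ is convex and non-decreasing. No smoothness of $W$ is assumed.

\begin{lemma}\label{max}
If $t_0=0$, or if $t_0>0$ is a local maximum point of $s'$, then
\[
s'(t_0)^2\le\Big(1+\frac{t_0^2}m\Big)\rho(t_0)^2.
\]
\end{lemma}

\begin{proof}
The case $t_0=0$ is~\eqref{zero}. Let $t_0>0$, let $w$ be a subgradient of $W$ at $s_0:=s(t_0)$, and set
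\[
y(t):=W(s_0)+w(s(t)-s_0)+m\log\frac t{s(t)}-\frac{t^2}2-\frac n2\log(2\pi).
\]
By~\eqref{MA} and convexity,
\[
y(t)\le\log s'(t)\le\log s'(t_0)=y(t_0)
\]
near $t_0$. Thus the $C^1$ function $y$ has a local maximum at $t_0$, and $y'(t_0)=0$. The same inequalities now show that $s'$ is differentiable at $t_0$, with derivative $0$. Hence
\[
y'(t)=s'(t)\Big(w-\frac m{s(t)}\Big)+\frac mt-t
\]
is differentiable at $t_0$, and
\[
0\ge y''(t_0)=\frac{m\,s'(t_0)^2}{s_0^2}-\frac m{t_0^2}-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{main}]
Write $K,\Lambda,L$ for the three constants of $\mu$. Since $K\le\Lambda$, we may assume $K<\infty$. Lemma~\ref{test} gives
\begin{equation}\label{sz}
s'=\frac q{p\circ s}\le\frac{Kq}{J(G)}=Kz'.
\end{equation}

Suppose that $L>\sqrt e\,K$. By~\eqref{sz} and Lemma~\ref{chi}, $s'\le\sqrt e\,K$ wherever $G\ge1/e$. So the continuous function $s'$ attains its supremum $L$ at some $t_0\ge0$ with $G(t_0)<1/e$. Lemma~\ref{max} yields
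\[
\rho(t_0)^m\ge L^m\Big(1+\frac{t_0^2}m\Big)^{-m/2}\ge L^me^{-t_0^2/2}.
\]
When we insert this into~\eqref{MA}, the Gaussian factors cancel and leave
\begin{equation}\label{pot}
W(s(t_0))\ge\frac n2\log(2\pi L^2).
\end{equation}
A real random variable with a log-concave density lies on each side of its mean with probability at least $1/e$; this is Gr\"unbaum's inequality, see~\cite[Lemma~5.4]{LV}. As $p$ is log-concave and $F(s(t_0))<1/e$, we get $s(t_0)\le\E|X|$. Moreover, $\E W(|X|)$ is the entropy of $\mu$, and Gaussian measures maximize the entropy for a given second moment. With Jensen's inequality and Lemma~\ref{test}, we find
\[
W(s(t_0))\le W(\E|X|)\le\E W(|X|)\le\frac n2\log\frac{2\pi e\,\E|X|^2}n\le\frac n2\log(2\pi eK^2).
\]
Together with~\eqref{pot}, this contradicts $L>\sqrt e\,K$.

Next put $\kappa:=\sqrt{2+1/m}$ and suppose that $L>\kappa\Lambda$. By~\eqref{sz} and Lemma~\ref{chi}, $s'\le\kappa K\le\kappa\Lambda$ on $[t_*,\infty)$. Hence $s'$ attains $L$ at some $t_0\in[0,t_*)$. Lemma~\ref{max}, \eqref{median} and Theorem~\ref{lower} give
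\[
L^2\le\Big(1+\frac nm\Big)\rho(t_0)^2\le\kappa^2\Lambda^2,
\]
again a contradiction.
\end{proof}

\section{Construction and examples}
The radial map has to produce the whole distribution of $|X|$ from $|Z|$. Our map instead projects a dilate of $Z$ onto a ball whose radius depends on an independent Gaussian coordinate.

Recall that $J$ is concave, symmetric about $1/2$ and zero at the endpoints. In particular, $J(a)/(1-a)$ is non-decreasing. Also $J(a)\sim a\sqrt{2\log(1/a)}$ as $a\downarrow0$. We write
\[
\eta(r):=\frac{p(r)}{1-F(r)},\qquad h(t):=\frac{q(t)}{1-G(t)}.
\]
By~\eqref{median} and $q<1$,
\begin{equation}\label{small}
h(u\sqrt m)\le2q(u\sqrt m)\le2\big(ue^{(1-u^2)/2}\big)^m\qquad(0<u\le1).
\end{equation}

\begin{proposition}\label{extra}
Let $f$ be non-increasing and $\lambda>0$. If
\begin{equation}\label{crit}
\lambda\eta(r)\ge h(r/\lambda)+\frac{J(F(r))}{1-F(r)}\qquad\text{for }0<r<R_f,
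\end{equation}
then there is a $\lambda$-Lipschitz map $T:\R^{n+1}\to\R^n$ with $T_\sharp\gamma_{n+1}=\mu$.
\end{proposition}

\begin{proof}
Define a locally absolutely continuous function $H$ on $[0,R_f)$ by
\[
1-F(r)=\big(1-G(r/\lambda)\big)\big(1-H(r)\big).
\]
Then $H(0)=0$ and $H\le F<1$. By~\eqref{crit}, almost everywhere,
\[
\frac{H'(r)}{1-H(r)}=\eta(r)-\frac{h(r/\lambda)}\lambda\ge\frac{J(F(r))}{\lambda(1-F(r))}>0.
\]
Hence $0<H\le F$ on $(0,R_f)$, and the monotonicity of $J(a)/(1-a)$ gives $H'\ge J(H)/\lambda$. In other words, $b:=\Phi^{-1}\circ H$ satisfies $b'\ge1/\lambda$. We have $b(0+)=-\infty$. We also have $b(R_f-)=\infty$: if $R_f<\infty$ this follows from the definition of $H$, and otherwise from $b'\ge1/\lambda$. Thus $k:=b^{-1}:\R\to(0,R_f)$ is $\lambda$-Lipschitz, and $k_\sharp\gamma_1$ has the distribution function $H$.

For $(x,y)\in\R^n\times\R$, set
\[
T(x,y):=\min\{\lambda|x|,k(y)\}\frac x{|x|}\quad(x\ne0),\qquad T(0,y):=0.
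\]
The measure $T_\sharp\gamma_{n+1}$ is radial, and $\gamma_{n+1}[|T|>r]=1-F(r)$ by the choice of $H$. So $T_\sharp\gamma_{n+1}=\mu$.

For $i=1,2$, write $\lambda x_i=a_i\theta_i$ with $a_i\ge0$ and $|\theta_i|=1$, and let $r_i:=\min\{a_i,k(y_i)\}$. Then
\begin{align*}
|T(x_1,y_1)-T(x_2,y_2)|^2&=(r_1-r_2)^2+r_1r_2|\theta_1-\theta_2|^2\\
&\le(k(y_1)-k(y_2))^2+(a_1-a_2)^2+a_1a_2|\theta_1-\theta_2|^2\\
&\le\lambda^2|y_1-y_2|^2+\lambda^2|x_1-x_2|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the sharpness in Theorem~\ref{main}]
(i) The uniform measure $\mu$ on the unit ball is the orthogonal projection of the uniform measure on the unit sphere of $\R^{n+2}$. This sphere has Ricci curvature $n$, so its profile is at least $\sqrt n\,J$ by Bakry--Ledoux~\cite{BL}. The projection is $1$-Lipschitz, whence $K(\mu)\le n^{-1/2}$. On the other hand, Theorem~\ref{lower} and Stirling's formula give
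\[
\Lambda(\mu)=L(\mu)=(2\pi)^{-1/2}V_n^{1/n}\sim\sqrt{e/n}.
\]
With~\eqref{two}, this proves (i).

(ii) Here $p(r)$ is proportional to $r^me^{-\sqrt m\,r}$ on $(0,\sqrt m)$. On this interval $p$ is increasing and $(\log p)''\le-1$. The function $P:=p\circ F^{-1}$ therefore satisfies $PP''\le-1$, whereas $JJ''=-1$. So $J-P$ cannot have a positive interior maximum, and we conclude that $p\ge J(F)$.

Fix $\lambda>1$. To verify~\eqref{crit}, it now suffices to show $h(r/\lambda)\le(\lambda-1)p(r)$. Write $r=u\sqrt m$ with $0<u<1$. Since $p(\sqrt m-)\ge m^{-1/2}$, we have $p(r)\ge m^{-1/2}(ue^{1-u})^m$. By~\eqref{small},
\begin{align*}
\frac{h(r/\lambda)}{p(r)}
&\le2\sqrt m\exp\Big[m\Big(u-\frac{u^2}{2\lambda^2}-\frac12-\log\lambda\Big)\Big]\\
&\le2\sqrt m\exp\Big[\frac m2\big(1-\lambda^{-2}-\log\lambda^2\big)\Big].
\end{align*}
The last expression tends to $0$. Proposition~\ref{extra} applies for large $n$, and hence $\varlimsup_{n\to\infty}\Lambda(\mu)\le1$.

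By the central limit theorem for gamma distributions, $G(\sqrt m+x)\to\Phi(\sqrt2x)$ and $F(\sqrt m+x)\to2\Phi(x)$ for every $x\le0$. Consequently
\[
s(\sqrt m+x)-\sqrt m\longrightarrow\psi(x):=\Phi^{-1}\big(\Phi(\sqrt2x)/2\big),
\]
and $\varliminf_{n\to\infty}L(\mu)\ge(\psi(0)-\psi(x))/|x|$ for all $x<0$. Since $\log\Phi(x)\sim-x^2/2$ as $x\to-\infty$, this quotient tends to $\sqrt2$. Thus $\varliminf L/\Lambda\ge\sqrt2$, and~\eqref{two} gives the opposite bound.
\end{proof}

For Theorem~\ref{mono} we need to bound $h$ beyond the range of~\eqref{small}.

\begin{lemma}\label{hazard}
For all $t>0$, we have $h(t)\le[t-m/t]_++2$.
\end{lemma}

\begin{proof}
For $t\le\sqrt m$, use~\eqref{small}. Let $t>\sqrt m$ and $\beta:=t-m/t$. Since $(\log q)''\ge-2$ on $[t,\infty)$,
\[
\frac1{h(t)}=\int_0^\infty\frac{q(t+x)}{q(t)}\,dx\ge D:=\int_0^\infty e^{-\beta x-x^2}dx.
\]
The mean of the density $e^{-\beta x-x^2}/D$ decreases in $\beta$ and equals $\pi^{-1/2}<1$ at $\beta=0$. Therefore $1=\int_0^\infty(\beta+2x)e^{-\beta x-x^2}dx\le(\beta+2)D$.
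\end{proof}

\begin{proof}[Proof of Theorem~\ref{mono}]
After a dilation we may assume $K(\mu)=1$. Put $\lambda:=\sqrt e$. Lemma~\ref{test} gives $\eta\ge J(F)/(1-F)$. By Proposition~\ref{extra}, it is thus enough to prove
\begin{equation}\label{goal}
h(r/\lambda)\le(\lambda-1)\eta(r)\qquad(0<r<R_f).
\end{equation}
Write $r=u\sqrt n$. Below, $c$ denotes positive universal constants, and the estimates for large $n$ are uniform in $\mu$ and $r$.

\smallskip
{\it Case 1: $u\le3/2$ and $F(r)\ge1/n$.}
For large $n$ we have $r/\lambda\le0.92\sqrt m$, so~\eqref{small} gives $h(r/\lambda)\le2e^{-cm}$. On the other hand, $\eta(r)\ge J(1/n)\ge c/n$. Hence~\eqref{goal} holds for large $n$.

\smallskip
{\it Case 2: $u\le3/2$ and $F(r)<1/n$.}
Condition $\mu$ on the complement of $B_r$. The resulting density is at most $M:=f(r)/(1-1/n)$, and its second moment is at most $n/(1-1/n)$ by Lemma~\ref{test}. Among probability densities bounded by $M$, the second moment is least for the uniform density on the centered ball of volume $1/M$. Hence
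\[
\frac n{n+2}(MV_n)^{-2/n}\le\frac n{1-1/n}.
\]
By Stirling's formula,
\[
f(r)\ge\frac{(1-1/n)^{1+n/2}}{V_n(n+2)^{n/2}}\ge c\sqrt n\,(2\pi e)^{-n/2}.
\]
As in Case~1, \eqref{small} applies for large $n$, and it gives
\[
h(r/\lambda)\le2q(r/\lambda)\le2\lambda A_nr^m(2\pi e)^{-n/2}\le\frac{2\lambda}{c\sqrt n}\,p(r).
\]
Since $p\le\eta$, we obtain~\eqref{goal} for large $n$.

\smallskip
{\it Case 3: $u>3/2$.}
Set $\zeta:=(u^2-1-2\log u)^{1/2}$, so that $\zeta>1/2$. Summing the moment bounds of Lemma~\ref{test}, we get $\E e^{\theta|X|^2}\le(1-2\theta)^{-n/2}$ for $0\le\theta<1/2$. Markov's inequality with $1-2\theta=u^{-2}$ yields $1-F(r)\le e^{-n\zeta^2/2}$. By the asymptotics of $J$,
\begin{equation}\label{tail}
\eta(r)\ge\frac{J(1-F(r))}{1-F(r)}\ge(1-o(1))\sqrt n\,\zeta.
\end{equation}
If $u^2\ge e$, then $1+\log u^2\le u^2/11+\log11$ and $1.1\log11<e$ imply
\[
(u-e/u)^2\le u^2-e\le u^2-1.1\log11\le1.1\,\zeta^2.
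\]
Since $\sqrt{1.1/e}<0.64$ and $r/\lambda\ge1$, Lemma~\ref{hazard} gives, for every $u>3/2$,
\[
h(r/\lambda)\le\frac{\sqrt n}\lambda[u-e/u]_++3\le0.64\sqrt n\,\zeta+3.
\]
As $\lambda-1>0.648$, this and~\eqref{tail} prove~\eqref{goal} for large $n$.
\end{proof}

We finish by showing that the radial map cannot be used in Theorem~\ref{mono}, even with a factor depending on $n$.

\begin{example}\label{spike}
Fix $n\ge2$. Let $U_r$ be the uniform probability measure on $B_r$. For $0<\varepsilon\le1/2$, put
\[
\mu_\varepsilon:=(1-a)U_1+aU_\varepsilon,\qquad a:=\varepsilon^{n-1/2}.
\]
Its density is non-increasing. Below, $c_n$ and $C_n$ denote positive constants depending only on $n$.

On $(0,1)$ we have $p(r)\ge nr^m/2$ and $F(r)\le2r^{n-1/2}$. Since $m<n-1/2$, it follows that $J(F(r))\le C_nr^m$. Also $h(r/\lambda)\le C_nr^m$ for $\lambda\ge1$. Hence~\eqref{crit} holds with some $\lambda$ independent of $\varepsilon$, and
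\[
K(\mu_\varepsilon)\le\Lambda(\mu_\varepsilon)\le C_n.
\]
Now let $t:=G^{-1}(F(\varepsilon))$, which tends to $0$ with $\varepsilon$. For small $\varepsilon$ we have $q(t)\ge c_nG(t)^{m/n}\ge c_na^{m/n}$, while $p(\varepsilon+)\le n\varepsilon^m$. The right derivative of $s$ at $t$ is $q(t)/p(\varepsilon+)$, so
\[
L(\mu_\varepsilon)\ge c_n\varepsilon^{-m/(2n)}\longrightarrow\infty\qquad(\varepsilon\downarrow0).
\]
\end{example}

\end{document}
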